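# Allocation Requires Prediction Exactly Between Two Inequality Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a fixed budget can pay to predict who is in need, or can fund the neediest schools, hospitals or neighborhoods directly. Shirali, Abebe and Hardt (2024) gave sufficient conditions, in terms of the Gini index across these units, for the second option to dominate the first. We give necessary and sufficient conditions in their model, for all budgets, prices of prediction and within-unit error rates. The Gini indices at which dominance fails form an interval, and we determine both endpoints. The lower endpoint can be positive, so more inequality can favor prediction, and we characterize when this happens. The result settles the regimes left open in their analysis and corrects one of their conditions at large budgets. For heterogeneous treatment effects, we also find the exact break-even price at moderate budgets.

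## 1 Introduction

Money spent on predicting individual need is not spent on treatment. Whether prediction repays its price depends on how well one can do without it. If need is concentrated in a few units, such as schools or districts, then ranking the units already locates most of the people a predictor would find.

Shirali, Abebe and Hardt [SAH24] formalized this comparison. *Individual-level allocation* (ILA) buys a predictor and treats the worst-off individuals. *Unit-level allocation* (ULA) funds the worst-off units, whose administrators screen out some of their best-off members. The main theorem of [SAH24] lists three sufficient conditions for ULA to dominate ILA. When prediction is inexpensive, it gives no answer for low inequality, or for medium inequality with a large budget. It also does not say whether its thresholds are the right ones. We answer these questions by computing the exact boundary of dominance.

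### 1.1 Our Results

**Exact conditions for dominance.** Fix the budget, the price of prediction, the quality of screening and the overall share of well-off individuals. Theorem 4.5 shows that ULA dominates ILA at Gini index $G$ if and only if $G$ lies outside an explicit, possibly empty, interval $(G_-,G_+)$. The threshold $G_-$ always has a closed form. The threshold $G_+$ is obtained by minimizing an explicit function of one variable. It has a closed form throughout the budget range of the high-inequality result of [SAH24] (Corollary 4.6). Table 1 shows the size of the improvement.

**Inequality can favor prediction.** The earlier conditions become easier to meet as inequality grows, but the exact condition need not. ULA can dominate when units are nearly identical and when they are very unequal, yet fail in between. Corollary 4.7 identifies the parameters for which raising inequality from zero can destroy dominance.

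**A correction.** The third condition of [SAH24] asserts dominance whenever prediction uses more than a certain share $q_c$ of the budget. This fails for some of the budgets that their theorem allows (Example 3.1). The true break-even share can be of order $\sqrt{q_c}$.

**Extension to heterogeneous treatment effects.** For any continuous nonincreasing effect curve, Theorem 6.1 gives a price above which ULA dominates. This price is exact for moderate budgets.

### 1.2 Related Work

The model and the conversion of ULA's value into a loss are due to [SAH24]. Their proof also uses profiles with at most three values. For error-free screening and free prediction, it contains the boundary that we show to be exact.

Jacobsen and Kohli [JK26] extend the model to privacy and sampling costs. Their Lemma 9 states a Gini-based bound on ULA's waste without screening. Example 3.1 shows that this bound also needs a restriction on the budget. Mashiat, Fowler and Das [MFD25] study spatial delivery costs, and Casacuberta and Hardt [CH26] study how accurate unit-level estimates must be. Perdomo [Per23] compares better prediction with wider access. To our knowledge, no earlier work characterizes dominance in this model.

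Our tools come from risk theory. After a change of variables, the case without screening becomes the classical stop-loss problem [Sca58, DG82]. With screening, the loss becomes a distortion risk measure of a stop-loss variable, a class whose worst cases are studied by Cai, Liu and Yin [CLY24]. Maximizing over a cut point and flattening a monotone function are standard steps in that literature; the latter goes back to Moriguti [Mor53]. In our problem the range is bounded and the variance is fixed exactly, and this combination produces the second threshold.

## 2 Our Model

We use the model of [SAH24]. Each of $M$ units has $N$ members. Treating an individual of welfare $w\in[0,1]$ costs $c$ and has effect $\min\{\delta,1-w\}$, where $0<\delta<1$. The value of an allocation is the sum of its effects. Treating everyone costs $C=MNc$.

An individual has *high welfare* if $w>1-\delta$, and $\rho_k$ is the share of such individuals in unit $k$. The *profile* $(\rho_1,\dots,\rho_M)$ has mean $\mu\in(0,1)$ and Gini index
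$$G=\frac{1}{2M^2\mu}\sum_{k,k'}|\rho_k-\rho_{k'}|.$$

**Unit-level allocation.** ULA funds the $K=\kappa M$ units with the smallest $\rho_k$, where $0<\kappa<1$. In each of them it treats $(1-q)N$ members, at most $q'N$ of whom are among the $qN$ best off. Here $0\le q<1$ and $0\le q'\le\min\{q,1-q\}$. The budget is $B=KN(1-q)c$, and the value is $V_{\rm unit}$.

**Individual-level allocation.** ILA pays $p\in[0,B]$ for perfect predictions and treats the $I=\lfloor (B-p)/c\rfloor$ worst-off individuals. Its value $V_{\rm ind}$ is the best achievable with $I$ treatments, so our sufficient conditions also hold against imperfect predictors. Rounding $p$ up to a multiple of $c$ does not change $I$, and we assume this has been done.

**Notation.** We write
$$L=\frac pC=\kappa(1-q)\frac pB,\qquad m=1-\mu,\qquad h=m-\kappa,\qquad d=q-q',$$
$$v=\mu(m-G),\qquad q_c=\frac{v}{v+m^2}.$$
Thus $L$ is the number of treatments per capita given up to pay for prediction, and $q_c$ is the critical value of [SAH24]. The parameters $\mu,G,\kappa,q,q',L$ of a finite population are rational, and we take them to be rational in statements about dominance.

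**Definition 2.1 (Dominance).** ULA dominates ILA *on a profile*, written $\mathrm{ULA}\succeq\mathrm{ILA}$, if $V_{\rm unit}\ge V_{\rm ind}$ for all welfares consistent with the profile, all permitted choices of the administrators and all tie-breakings. ULA dominates ILA *at $G$* if this holds on every profile with mean $\mu$ and Gini index $G$, for all $M,N$ such that $\kappa M$, $qN$, $q'N$ and $LMN$ are integers.

**The earlier conditions.** Put
$$\widehat G=\frac Gm,\qquad \widehat G^{(1)}=1-\frac{qm}{\mu(1-q)},\qquad \widehat G^{(2)}=1-\frac{qm}{4\mu(1-q)}.$$
For $\kappa\le m$, [SAH24, Theorem 4.5] asserts dominance under each of the following.

- **(S1)** $p/B>q'/(1-q)$, $\ \widehat G>\widehat G^{(2)}$ and $\kappa\le m/2$.
- **(S2)** $p/B>q'/(1-q)$, $\ \widehat G>\widehat G^{(1)}$ and $\kappa<\max\{1-\mu/q,\ m(1-\sqrt{q_c/q})\}$.
- **(S3)** $p/B>q_c$. For this case their proof allows ULA to switch to $q=q'=0$.

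## 3 Illustrating the Key Idea

### 3.1 Numerical Illustration

**Example 3.1 (Condition (S3) can fail).** Take $M=4$, $N=8$, $K=3$, $c=1$, $q=q'=0$ and the profile $(0,0,\frac12,\frac12)$. Then $\mu=\frac14$, $G=\frac12$, $\kappa=m$ and $q_c=\frac1{10}$. Let $p=3$, so that $p/B=\frac18>q_c$, and give every high-welfare individual welfare $1$.

ULA wastes four of its 24 treatments and has value $20\delta$. ILA has value $21\delta$. Replicating the units preserves this ratio, so the failure is not a rounding effect. The funded units have average $\rho_k$ equal to $\frac16$, which also exceeds the bound $\mu(1-G)=\frac18$ of [JK26, Lemma 9].

**Example 3.2 (Intermediate inequality can be worst).** Take $M=4$, $K=2$, $\mu=q=\frac12$ and $q'=0$. The profiles
$$(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad(0,\tfrac23,\tfrac23,\tfrac23),\qquad(0,0,1,1)$$
have Gini indices $0$, $\frac14$ and $\frac12$. ULA wastes nothing on the first and the last. On the middle one, a funded unit receives $N/2$ treatments but has only $N/3$ low-welfare members. ILA can then win at any price below $B/6$.

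### 3.2 Theoretical Illustration

From now on a *profile* may be any distribution on $[0,1]$ with mean $\mu$. It is *finite* if it comes from an actual population. Let $Q$ be its quantile function, and for $u\in[0,1)$ let $z(u)$ be the share of units with $\rho\le u$. The standard identities
$$\int_0^1z=m,\qquad \mu G=\int_0^1z(1-z)=\int_0^1(2t-1)Q(t)\,dt$$
give
$$\int_0^1(z-m)^2=v. \tag{1}$$
So fixing the Gini index of $\rho$ fixes the *variance* of $Z=z(U)$, where $U$ is uniform on $[0,1)$. In particular $0\le G\le m$. The only profile with $G=0$ is $Q\equiv\mu$. The only profile with $G=m$ is $z\equiv m$, whose quantile function is $Q^*(t)=\mathbf 1\{t>m\}$.

Suppose that $q=q'=0$. Then ULA wastes at most $\int_0^\kappa Q=\mathbb E(\kappa-Z)_+$ treatments per capita. By the classical stop-loss bound [DG82], the maximum of $\mathbb E(\kappa-Z)_+$ over random variables in $[0,1]$ with mean $m$ and variance $v$ is
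$$
\Lambda_0=\begin{cases}
\kappa q_c, & \kappa\le\dfrac{m^2+v}{2m},\\[2mm]
\kappa-m+\dfrac{(1-\kappa)v}{v+\mu^2}, & 1-\kappa\le\dfrac{\mu^2+v}{2\mu},\\[2mm]
\frac12\big(\sqrt{v+h^2}-h\big), & \text{otherwise.}
\end{cases}\tag{2}
$$
Lemmas 4.1 and 4.2 below show that $\Lambda_0$ is the break-even value of $L$. Without screening, (S3) is therefore correct and sharp in the first range. At $\kappa=m$ and small $v$, however, the break-even value of $p/B$ is $\frac12\sqrt{q_c/(1-q_c)}$, which exceeds $q_c$ by an unbounded factor.

With imperfect screening, the waste in a unit is neither convex nor concave in $\rho_k$. The next section handles this case.

## 4 Exact Conditions for Dominant Unit-Level Allocation

We reduce dominance to a bound on a loss and then find the Gini indices at which this bound can be violated. All proofs are in Appendix A.

### 4.1 Reducing Dominance to a Loss

Define
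$$\ell(u)=\min\{u,\ q'+(u-q)_+,\ 1-q\}.$$
This is the loss of [SAH24, Lemma 4.1], capped at the share of members who are treated. Its slope is $1$ on $(0,q')\cup(q,1-q')$ and $0$ elsewhere. The *loss* of a profile is
$$\operatorname{loss}=\int_0^\kappa\ell(Q(t))\,dt=\int_0^1(\kappa-z(u))_+\,\ell'(u)\,du. \tag{3}$$
The two expressions agree because $(\kappa-z(u))_+$ is the share of units that are funded and have $\rho>u$.

**Lemma 4.1.** *On a finite profile, $\mathrm{ULA}\succeq\mathrm{ILA}$ if and only if $\operatorname{loss}\le L$.*

**Lemma 4.2.** *Let $\kappa M$ and $\mu M$ be integers. For every profile there is a vector in $[0,1]^M$ with the same mean and the same Gini index whose loss differs by at most $1/M$.*

### 4.2 Locating the Worst Profiles

Since $\kappa-z$ is nonincreasing, (3) gives
$$\operatorname{loss}(z)=\max_{r\in[0,1]}\lambda_r(z),\qquad \lambda_r(z)=\int_0^r(\kappa-z)\,\ell'.$$
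Each $\lambda_r$ is affine in $z$. When the loss is positive, the maximum is attained in $D=(0,q']\cup(q,1-q']$.

For $r\in D$ we define a set $\mathcal S_r$ of *staircase* profiles.

- If $r\le q'$, it consists of the $z$ that are constant on $[0,r)$ and on $[r,1)$. We put $s(r)=1$.
- If $r>q$, it consists of the $z$ that are constant on $[0,q')$, on $[q',r)$ and on $[r,1)$. We put $s(r)=(r-q)/(r-q')$.

In a staircase, every unit has $\rho\in\{0,q',r,1\}$. Let $\Phi(r)$ be the maximum of $\lambda_r$ over all profiles. Then $\Lambda_{\max}=\max_r\Phi(r)$ is the largest possible loss.

**Lemma 4.3.**

*(a) For $r\in D$, any profile can be replaced by a member of $\mathcal S_r$ without decreasing $\lambda_r$ or $G$.*

*(b) For $r\in D$,*
$$\Phi(r)=\min\{\mu,\ q'+s(r)(\mu-q'),\ \ell(r)\}-(1-\kappa)\ell(r).$$

*(c) The function $\Phi$ is continuous and quasi-concave on $[0,1]$. If $q'<\mu$ and $\max\{q,\mu\}<1-q'$, it is maximized at the point of $[\max\{q,\mu\},1-q']$ nearest to $q'+\sqrt{d(\mu-q')/(1-\kappa)}$. Otherwise $\Lambda_{\max}=\kappa\ell(\mu)$.*

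The set of profiles with loss above $L$ need not be convex. Part (c) implies that it is connected, which leads to the next lemma.

**Lemma 4.4.** *The set $F$ of Gini indices of profiles with $\operatorname{loss}>L$ is an interval, relatively open in $[0,m]$.*

### 4.3 Establishing Necessary and Sufficient Conditions

Put
$$y=L-\kappa q',\qquad R=\{r\in D:\Phi(r)>L\},$$
and let $\overline R$ be the closure of $R$. We read $y/(r-q)$ as $0$ when $y=0$.

We now define a function $W$ on $R$. For $r\le q'$, let
$$W(r)=\frac{L^2}{r}+\frac{(h+L)^2}{1-r}.$$
For $r>q$, let $W(r)$ be the minimum of the quadratic
$$W(r,x)=\frac{(L-(r-q)x)^2}{q'}+(r-q')x^2+\frac{(h+L+dx)^2}{1-r}$$
over the interval
$$X(r)=\{x:\ (r-q)x\ge y,\ \ dx\le\mu-L-(1-\kappa)r\}.$$
If $q'=0$, we instead omit the first term and take $x=L/(r-q)$. Thus $W$ is an explicit piecewise rational function.

**Theorem 4.5 (Exact conditions for a dominant ULA).** *If $L\ge\Lambda_{\max}$, then $\mathrm{ULA}\succeq\mathrm{ILA}$ at every $G$. If $L<\Lambda_{\max}$, then for $G\in[0,m]$,*
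$$\mathrm{ULA}\succeq\mathrm{ILA}\text{ at }G\quad\Longleftrightarrow\quad G\le G_-\ \text{ or }\ G\ge G_+,$$
*with the following thresholds.*

- *If $L<\kappa\ell(\mu)$, then $G_-=-\infty$. Otherwise*
$$\mu G_-=(r_--\mu)\Big(1-\kappa+\frac{y}{r_--q}\Big),\tag{4}$$
*where $r_-$ is the point of $\overline R$ nearest to $q+\sqrt{y(q-\mu)_+/(1-\kappa)}$.*

- *If $L<(1-q)(\kappa-m)$, then $G_+=+\infty$. Otherwise*
$$\mu G_+=\mu m+h^2-\inf_{r\in R}W(r).\tag{5}$$

Sufficiency holds for every population size, with no neglected terms. Necessity is witnessed for every large enough $M$ with $\kappa M$ and $\mu M$ integers, and a suitable $N$. If such an $M$ is fixed in advance, Lemma 4.2 shows that the break-even value of $p/C$ is lower by at most $1/M$.

The infimum in (5) has a closed form for all budgets covered by (S1), and for larger budgets when screening is error-free.

**Corollary 4.6 (Closed form).** *Suppose that $\kappa\le m/2$, or that $q'=0$ and $\kappa<m$.*

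*(a) If $L<\kappa q'$, then $\mathrm{ULA}\succeq\mathrm{ILA}$ at $G$ if and only if $p/B\ge q_c/(1-q)$.*

*(b) Let $\kappa q'\le L<\Lambda_{\max}$ and $H=m-(1-q')\kappa$. Let $t_+$ be the larger root of*
$$P(t)=(H+2y)t^2-y(1-q-3d)t-2yd(1-q),$$
*and let $r_+$ be the point of $\overline R$ nearest to $q+t_+$. Then*
$$\mu G_+=\frac1{1-q'}\left[m(\mu-q')-\frac{r_+-q'}{1-r_+}\Big(H+\frac{(1-q')y}{r_+-q}\Big)^2\right].\tag{6}$$

Consider the price $p/B=q'/(1-q)$ that appears in (S1) and (S2). Here $y=0$. Either ULA dominates at every $G$, or $r_+=q$ and (6) becomes
$$\frac{G_+}{m}=\widehat G^{(1)}+\frac{d\kappa\,\big(2m-(1-q')\kappa\big)}{\mu m(1-q)}.$$
At $\kappa=m/2$ this equals
$$\widehat G^{(2)}-\frac{mq'(3-d)}{4\mu(1-q)}.$$
So even at the largest budget and lowest price of (S1), the exact threshold is strictly lower whenever $q'>0$. Table 1 compares the conditions at higher prices.

| $p/B$ | 0.15 | 0.20 | 0.30 | 0.45 |
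|---|---|---|---|---|
| Weakest of (S1)–(S3) | 0.824 | 0.750 | 0.571 | 0.182 |
| Exact (Theorem 4.5) | 0.741 | 0.593 | 0.342 | 0 |

*Table 1. Normalized Gini index $\widehat G$ needed for dominance when $\mu=0.5$, $q=0.3$, $q'=0.1$ and $\kappa=0.25$.*

**Corollary 4.7 (When inequality can favor prediction).** *There is a price at which ULA dominates at $G=0$ but not at some larger $G$ if and only if*
$$q'<\mu,\qquad\max\{q,\mu\}<1-q',\qquad\kappa>\frac{|q-\mu|}{\max\{q,\mu\}-q'}.$$

The effect therefore occurs even at small budgets if $q$ is close to $\mu$. For example, take $\mu=q=0.3$, $q'=0$, $\kappa=\frac12$ and $p/B=0.05$. Then $G_-\approx0.139$ and $G_+\approx0.429$, whereas (S1)–(S3) cover only $G>0.614$. Once $p/B\ge0.074$, ULA dominates at every level of inequality.

## 5 Conditions Favoring Individual-Level Allocation

Theorem 5.4 of [SAH24] gives conditions under which ILA does not dominate ULA. Because dominance ranges over all welfares consistent with a profile, a positive price is already enough.

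**Proposition 5.1.** *If $p>0$, then every finite profile is consistent with welfares for which $V_{\rm unit}>V_{\rm ind}$. Hence ILA never dominates ULA, and dominance in Theorem 4.5 is strict.*

A more informative question is when ILA can win on *every* profile with a given Gini index. The next result shows that the two-valued profiles of [SAH24, Lemma 5.1] give the exact answer in the following range.

**Proposition 5.2.** *Let $\kappa\le m$, $\mu\le1-q'$ and $p/B\ge q'/(1-q)$. ULA dominates ILA on at least one finite profile with Gini index $G\in[0,m]$ if and only if*
$$\mu G\ge\kappa(\mu-d)-L.$$

## 6 Heterogeneous Intervention Effects

Now let the effect be $\tau(w)$, where $\tau$ is continuous and nonincreasing, $\tau(0)=\delta'>0$ and $\tau(1)=0$. As in [SAH24, Section 6], ULA funds the units with the largest average effect $T'_k$. These averages have mean $\overline T{}'$ and Gini index $G_T$. Dominance now ranges over all populations with these two statistics.

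Put $\rho_k=1-T'_k/\delta'$ and keep the earlier notation. Then $m=\overline T{}'/\delta'$ and $\mu G=mG_T$, so
$$m^2+v=m(1-G_T),\qquad q_c=1-\frac{m}{1-G_T}.$$
We take $m\in(0,1)$ and $G_T$ to be rational. Let $\hat\ell$ be the linear interpolation of $\ell$ at the nodes $0,q',1-q',1$. It is concave and nondecreasing. It is also at least $\ell$, because $\ell$ is convex between consecutive nodes.

**Theorem 6.1.** *For every such $\tau$ and every $\kappa$, ULA dominates ILA if*
$$\frac pB\ge\frac{\hat\ell(\Lambda_0/\kappa)}{1-q},$$
*where $\Lambda_0$ is given by (2). If $\kappa\le(1-G_T)/2$, this condition reads $p/B\ge\hat\ell(q_c)/(1-q)$, and it is also necessary.*

The effective average $\overline T{}'/(1-G_T)$ and the middle piece of $\hat\ell$ both appear in [SAH24]. Their dominance result, Theorem 6.7, assumes an elbow-shaped effect and bounded welfare densities, and it drops second-order terms. Theorem 6.1 needs none of this. Under density bounds a lower price can suffice, so neither result contains the other.

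## 7 Discussion

In the homogeneous model, Theorem 4.5 determines exactly when the mean and the Gini index certify that prediction is not worth its price. ULA has two ways to avoid waste. Screening works when funded units have few high-welfare members, and ranking works when units differ sharply. Moderate inequality can defeat the first without enabling the second.

Two questions remain open. One is the exact price for heterogeneous effects when $\kappa>(1-G_T)/2$. The other is the exact boundary when ILA's predictions are noisy.

## A Missing Proofs

We use two standard facts. The mean and the Gini index are affine along mixtures of quantile functions with mean $\mu$. Also, for independent draws $\rho,\rho'$ from a profile, Jensen's inequality gives
$$\mathbb E(\rho-\mu)_+=\mathbb E(\mu-\rho)_+=\tfrac12\mathbb E|\rho-\mu|\le\tfrac12\mathbb E|\rho-\rho'|=\mu G.\tag{7}$$

### Proof of Lemma 4.1

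Rank the members of a funded unit from the best off down. The number treated among the first $uN$ is at most each of $uN$, $q'N+(u-q)_+N$ and $(1-q)N$. It is therefore at most $N\ell(u)$.

Equality holds for all $u$ at once if the administrator treats the ranks in $(0,q'N]\cup(qN,(1-q')N]$. This choice is permitted, and we call it the *worst choice*.

Taking $u=\rho_k$ shows that ULA treats at least
$$n=MN\big(\kappa(1-q)-\operatorname{loss}\big)$$
low-welfare individuals. Also $I=MN(\kappa(1-q)-L)$. If $\operatorname{loss}\le L$, then $V_{\rm unit}\ge n\delta\ge I\delta\ge V_{\rm ind}$.

Suppose that $\operatorname{loss}>L$, so $I\ge n+1$. In funded units, give the high-welfare individuals welfare $1$ and use the worst choice. Then $V_{\rm unit}=n\delta$. In unfunded units, give the high-welfare individuals welfare $1-\delta/2$, so that every member has a positive effect. An unfunded unit exists because $\kappa<1$. One of its members and the $n$ low-welfare individuals treated by ULA form a set of at most $I$ people with value above $n\delta$. Hence $V_{\rm ind}>V_{\rm unit}$. ∎

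### Proof of Lemma 4.2

Let $Q_M$ be obtained by averaging $Q$ on each of $M$ equal cells. Let $\omega_k$ be the oscillation of $Q$ on the $k$th open cell, so $\sum_k\omega_k\le1$. For independent copies $X,X'$ of a variable with range of length $\omega$, we have $\mathbb E|X-\mathbb EX|\le\mathbb E|X-X'|\le\omega/2$. Hence $\|Q-Q_M\|_1\le1/(2M)$.

In the formula $\mu G=\frac12\iint|Q(t)-Q(t')|$, pairs from different cells contribute the same amount before and after averaging, by monotonicity. So averaging lowers $\mu G$ by some $\eta\in[0,1/(4M^2)]$, and raises the variance in (1) to $v+\eta$.

If $\eta>0$, replace $Q_M$ by $(1-\theta)Q_M+\theta Q^*$ with $\theta=\eta/(v+\eta)$. This function is constant on cells because $\mu M$ is an integer, and it has Gini index exactly $G$. If $z_M$ is the distribution function belonging to $Q_M$, then
$$\|Q_M-Q^*\|_1=\int_0^1|z_M-m|\le\sqrt{v+\eta}.$$
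So the replacement moves $Q_M$ by at most $\eta/\sqrt{v+\eta}\le\sqrt\eta\le1/(2M)$. The claim follows because $\ell$ is $1$-Lipschitz. ∎

### Proof of Lemma 4.3

(a) Average $z$ on each interval in the definition of $\mathcal S_r$. This preserves monotonicity, the range and the mean. It does not increase the variance in (1), so $G$ does not decrease.

If $r\le q'$, then $\lambda_r$ is unchanged. If $r>q$, the contribution of $[0,q')$ is unchanged. The average of $z$ on $[q,r)$ is replaced by its average on $[q',r)$, which is no larger. So $\lambda_r$ does not decrease.

(b) By (a), it suffices to consider staircases. For $r>q$ and levels $z_1,z_2,z_3$,
$$\lambda_r=q'(1-z_1)+s(r)(r-q')(1-z_2)-(1-\kappa)\ell(r),$$
subject to
$$q'(1-z_1)+(r-q')(1-z_2)+(1-r)(1-z_3)=\mu.$$
The three summands of the constraint have capacities $q'$, $r-q'$, $1-r$ and weights $1\ge s(r)\ge0$ in the objective. It is optimal to fill them in order, and this gives $z_1\le z_2\le z_3$. The first two terms of $\lambda_r$ then sum to $\mu$ if $\mu\le q'$, to $q'+s(r)(\mu-q')$ if $q'\le\mu\le r$, and to $\ell(r)$ if $\mu\ge r$. This is the stated minimum. The case $r\le q'$ is the same with two levels.

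(c) The functions $\lambda_r(z)$, and hence $\Phi$, are $1$-Lipschitz in $r$. They are constant in $r$ on $[q',q]$ and on $[1-q',1]$.

If $\mu\le q'$, then $\Phi=\min\{\mu,\ell\}-(1-\kappa)\ell$. It increases up to $r=\mu$ and is nonincreasing afterwards, so its maximum is $\kappa\ell(\mu)$.

If $\mu>q'$, then $\Phi=\kappa\ell$ on $[0,\max\{q,\mu\}]$. When $\max\{q,\mu\}\ge1-q'$, this identity holds on all of $[0,1]$, and the maximum is $\kappa(1-q)=\kappa\ell(\mu)$. Otherwise, on $[\max\{q,\mu\},1-q']$,
$$\Phi(r)=\kappa q'+(r-q)\Big(\frac{\mu-q'}{r-q'}-(1-\kappa)\Big),\qquad \Phi'(r)=\frac{d(\mu-q')}{(r-q')^2}-(1-\kappa).\tag{8}$$
So $\Phi$ is first nondecreasing, then concave, then constant. It is therefore quasi-concave, and (8) locates its maximum. ∎

### Proof of Lemma 4.4

Give the profiles $z$ the $L^1$ topology, in which $G$ and the loss are continuous. The set $A=\{z:\operatorname{loss}(z)>L\}$ is the union of the convex sets $A_r=\{z:\lambda_r(z)>L\}$. By Lemma 4.3(c), the $r\in[0,1]$ with $A_r\ne\emptyset$ form an interval.

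A point of $A_r$ lies in $A_{r'}$ for all $r'$ near $r$. So the connected component of $A$ that contains $A_r$ is locally constant in $r$, and hence constant. Thus $A$ is connected, and its image $F$ under $G$ is an interval.

Mixing the quantile function of a profile in $A$ with a small amount of $Q\equiv\mu$ or of $Q^*$ keeps it in $A$. It moves $G$ linearly toward $0$ or toward $m$, respectively. So $F$ is relatively open. ∎

### Proof of Theorem 4.5

**Reduction to the endpoints of $F$.** If $G\notin F$, Lemma 4.1 gives dominance on every finite profile.

Let $G\in F$. For large $M$ with $\kappa M$ and $\mu M$ integers, Lemma 4.2 gives a sorted vector in $[0,1]^M$ with mean $\mu$, Gini index $G$ and loss above $L$. The sorted vectors with this mean and Gini index form a rational polytope, in which rational points are dense. So we may take the vector rational and choose $N$ to clear all denominators. By Lemma 4.1, dominance fails.

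The set $F$ is empty exactly when $L\ge\Lambda_{\max}$. Assume from now on that it is not. The unique profiles with $G=0$ and $G=m$ have losses $\kappa\ell(\mu)$ and $(1-q)(\kappa-m)_+$. So the cases $G_-=-\infty$ and $G_+=+\infty$ are exactly the cases $0\in F$ and $m\in F$. By Lemma 4.4, it remains to compute $\inf F$ when $0\notin F$ and $\sup F$ when $m\notin F$.

**The lower endpoint.** Let $\kappa\ell(\mu)\le L<\Lambda_{\max}$. Lemma 4.3(c) gives $\mu>q'$ and $\max\{q,\mu\}<1-q'$. Hence $y\ge0$. Since $\Phi\le\kappa\ell$, the set $R$ is an interval in $(\max\{q,\mu\},1-q']$, where (8) applies. We claim that
$$\mu\inf F=\inf_{r\in R}\psi(r),\qquad\psi(r)=(r-\mu)\Big(1-\kappa+\frac y{r-q}\Big).\tag{9}$$

Take a profile with loss above $L$. Let $x\le\kappa$ be the share of all units that are funded and have $\rho>q$. It is positive, because the loss exceeds $\kappa q'$. Let $r\in(q,1-q']$ be the average of $\min\{\rho,1-q'\}$ over these units. They contribute $x(r-d)$ to the loss.

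Together with the unfunded units, they form the top $1-\kappa+x$ share of the profile, whose average $\rho$ is at least $r$. Each remaining unit has $\ell(\rho)=\min\{q',\rho\}$. Bounding this by $q'$ and by $\rho$ gives, respectively,
$$\operatorname{loss}\le\kappa q'+(r-q)x,\qquad\operatorname{loss}\le\mu-(1-\kappa)r-dx.\tag{10}$$

The first bound gives $x>y/(r-q)$. It also gives $\kappa\ell(\mu)\le L<\kappa\ell(r)$, so $r>\mu$. Now add the two bounds with weights $d/(r-q')$ and $(r-q)/(r-q')$, which sum to one. The terms in $x$ cancel, and the right side becomes the expression for $\Phi(r)$ in (8). So $r\in R$. By (7),
$$\mu G\ge(1-\kappa+x)(r-\mu)\ge\psi(r).$$

Conversely, let $r\in R$. By (8),
$$1-\kappa+\frac{y}{r-q}<\frac{\mu-q'}{r-q'}<1.$$
Choose $\beta$ strictly between the first two quantities. Give a share $\beta$ of the units the value $r$, and give the rest the value $(\mu-\beta r)/(1-\beta)\in[q',\mu]$. This profile has loss at least $\kappa q'+(r-q)(\beta-1+\kappa)>L$, and $\mu G=\beta(r-\mu)$. Letting $\beta$ decrease to its lower limit proves (9).

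With $t=r-q$, the function $\psi$ equals $(1-\kappa)t+y(q-\mu)/t$ plus a constant. On $t>0$ it decreases up to $\sqrt{y(q-\mu)_+/(1-\kappa)}$ and increases afterwards. This proves (4).

**The upper endpoint.** Let $(1-q)(\kappa-m)\le L<\Lambda_{\max}$. Put $J(z)=\int_0^1(z-\kappa)^2$. By (1), $\mu G=\mu m+h^2-J(z)$. Lemma 4.3(a) gives
$$\inf\{J(z):\operatorname{loss}(z)>L\}=\inf_{r\in R}\ \inf\{J(z):z\in\mathcal S_r,\ \lambda_r(z)>L\}.\tag{11}$$
Fix $r\in R$. We show that the inner infimum is $W(r)$.

The constant $z\equiv m$ lies in $\mathcal S_r$, minimizes $J$, and has $\lambda_r=-h\ell(r)\le L$. In particular $r<1$, since $r=1$ would force $q'=0$ and $\mathcal S_r=\{m\}$.

A point with $\lambda_r>L$ can be moved toward this constant until $\lambda_r=L$, without increasing $J$. A point with $\lambda_r=L$ is a limit of points with $\lambda_r>L$, along the segment toward a maximizer of $\lambda_r$. So the inner infimum is the minimum of $J$ on the nonempty set $\mathcal S_r\cap\{\lambda_r=L\}$.

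If $r\le q'$, the conditions on $\lambda_r$ and the mean force the levels to be $\kappa-L/r$ and $\kappa+(h+L)/(1-r)$. Then $J=W(r)$.

If $r>q$, write the levels as $z_1,z_2,z_3$ and put $x=\kappa-z_2$. The two conditions become
$$q'(\kappa-z_1)=L-(r-q)x,\qquad(1-r)(z_3-\kappa)=h+L+dx.\tag{12}$$
For $q'=0$ they force $x=L/(r-q)$, and again $J=W(r)$.

For $q'>0$ they give $J=W(r,x)$. The constraints $z_1\ge0$ and $z_3\le1$ say exactly that $x\in X(r)$. The constraints $z_1\le z_2\le z_3$ define a second interval $X'$, which meets $X(r)$. It remains to show that $X'$ can be ignored.

Put $(a_1,a_2,a_3)=(q',r-q',1-r)$ and $(g_1,g_2,g_3)=(1,s(r),0)$, so that $\sum a_ig_i=\ell(r)$. The conditions on the mean and on $\lambda_r$ read
$$\sum_ia_i(m-z_i)=0,\qquad\sum_ia_i\big(g_i-\ell(r)\big)(m-z_i)=L+h\ell(r)\ge0.$$
By Cauchy–Schwarz, the minimizer of $J$ under these conditions alone is $z_i=m-\theta(g_i-\ell(r))$ for some $\theta\ge0$. These levels are nondecreasing, so the vertex of $W(r,\cdot)$ lies in $X'$. The point of $X(r)$ nearest to the vertex lies between the vertex and any point of $X(r)\cap X'$, so it is also in $X'$. Hence the minimum over $X(r)\cap X'$ equals the minimum over $X(r)$. This proves (5). ∎

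### Proof of Corollary 4.6

(a) Here $q'>0$, so $\kappa\le m/2$. Put $b=(m^2+v)/m\in[2\kappa,1]$. For $z\ge0$ we have $(\kappa-z)_+\le\kappa(1-z/b)^2$. Integrating and using (1) and (3) gives $\operatorname{loss}\le\kappa q_c$.

The profile with $z=0$ on $[0,q_c)$ and $z=b$ on $[q_c,1)$ has mean $\mu$, Gini index $G$ and loss $\kappa\ell(q_c)$. Since $L/\kappa<q'$, this loss exceeds $L$ whenever $q_c>L/\kappa$. So dominance holds exactly when $L\ge\kappa q_c$.

(b) Since $\Phi\le\kappa q'$ on $(0,q']$, the set $R$ is an interval in $(q,1-q']$. Define
$$J_0(r,x)=q'\kappa^2+(r-q')x^2+\frac{(H+(r-q')x)^2}{1-r}.$$
This is the value of $J$ for a staircase with $z_1=0$ and $z_2=\kappa-x$. It is increasing in $x\ge0$, because $H>0$. We claim that
$$\inf_{r\in R}W(r)=\inf_{r\in R}J_0\Big(r,\frac y{r-q}\Big).\tag{13}$$
For $q'=0$ the two functions coincide. For $q'>0$, the function on the right is $W(r,\cdot)$ at the left endpoint of $X(r)$. So the left side of (13) is at most the right side.

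For the reverse inequality, take $z\in\mathcal S_r$ with $L'=\lambda_r(z)>L$. Then $x=\kappa-z_2>0$. Put $r'=r-q'z_1/x\le r$, so that $(r'-q)x=L'-\kappa q'>y\ge0$. Let $z'$ have breakpoints $q',r'$ and levels $0,z_2,\theta$, where
$$(1-r')(\theta-\kappa)=h+L'+dx=(1-r)(z_3-\kappa).$$
Then $z_2<\kappa<\theta\le z_3$. By (12) with $L'$ in place of $L$, we have $z'\in\mathcal S_{r'}$ and $\lambda_{r'}(z')=L'$. So $r'\in R$.

The top level of $z'$ is at least its mean, so $\theta\ge m\ge2\kappa$. Hence $(\theta-z_2)^2\ge\theta^2-2\theta z_2\ge2\theta x$. Since $z$ and $z'$ have the same mean,
$$
\begin{aligned}
J(z)-J(z')&=\int(z-\theta)^2-\int(z'-\theta)^2\\
&\ge q'\big((\theta-z_1)^2-\theta^2\big)+(r-r')(\theta-z_2)^2\\
&\ge q'z_1\Big(\frac{(\theta-z_2)^2}{x}-2\theta\Big)\ \ge\ 0.
\end{aligned}
$$
Thus $J(z)\ge J_0(r',x)\ge J_0(r',y/(r'-q))$. Together with (11), this proves (13).

Expanding the squares gives
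$$\mu m+h^2-J_0(r,x)=\frac1{1-q'}\Big[m(\mu-q')-\frac{r-q'}{1-r}\big(H+(1-q')x\big)^2\Big].$$
With $t=r-q$, we must therefore minimize
$$f(t)=\frac{t+d}{1-q-t}\Big(H+\frac{(1-q')y}{t}\Big)^2.$$
Its logarithmic derivative has the sign of
$$t\big(Ht+(1-q')y\big)-2y(t+d)(1-q-t)=P(t).$$
Since $P(0)\le0$ and $H+2y>0$, the function $f$ decreases up to $t_+$ and increases afterwards. This proves (6). ∎

### Proof of Corollary 4.7

Such a price exists exactly when $\kappa\ell(\mu)<\Lambda_{\max}$. By Lemma 4.3(c), this requires the first two conditions. Given them, put $r_0=\max\{q,\mu\}$, so that $\Phi(r_0)=\kappa\ell(\mu)$. The maximum is larger exactly when the derivative in (8) is positive at $r_0$, that is, when
$$1-\kappa<\frac{d(\mu-q')}{(r_0-q')^2}=\frac{\min\{q,\mu\}-q'}{\max\{q,\mu\}-q'}.$$
This is the third condition. ∎

### Proof of Proposition 5.1

Give every high-welfare individual welfare $1-\delta+\eta$. Since $p>0$, we have $I<KN(1-q)$. For small $\eta>0$,
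$$V_{\rm unit}\ge KN(1-q)(\delta-\eta)>I\delta\ge V_{\rm ind}.\qquad∎$$

### Proof of Proposition 5.2

Since $\mu\le1-q'$,
$$\ell(u)\ge\min\{u,1-q'\}-d\ge\mu-d-(\mu-u)_+.$$
By (7), every profile has $\operatorname{loss}\ge\kappa(\mu-d)-\mu G$. Lemma 4.1 now gives necessity.

Conversely, put $t=\min\{\mu,d+L/\kappa\}$. Since $L/\kappa\ge q'$, we have $\kappa\ell(t)\le L$. Give the bottom $\kappa$ share of the units the value $t$, and the rest the value $(\mu-\kappa t)/(1-\kappa)$. The latter lies in $[\mu,1]$ because $\kappa\le m$.

This profile has loss at most $L$, and its Gini index $G_0$ satisfies
$$\mu G_0=\kappa(\mu-t)=\big(\kappa(\mu-d)-L\big)_+\le\mu G.$$
Mixing its quantile function with $Q^*$ raises the Gini index to $G$. It does not raise the loss, because $Q^*$ vanishes on $(0,\kappa)$. The result has finitely many values, and all values and shares are rational. It is therefore a finite profile, and Lemma 4.1 applies. ∎

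### Proof of Theorem 6.1

**Sufficiency.** For $t\in(0,\delta')$, let $\rho_{k,t}$ be the share of unit $k$ with effect at most $t$. The average of $\rho_{k,t}$ over $t$ is $\rho_k$. These individuals come first in the ranking from the best off down, so ULA treats at most $N\ell(\rho_{k,t})$ of them. By Jensen's inequality,
$$\sum_{i\text{ treated in }k}\big(\delta'-\tau(w_i)\big)\le N\int_0^{\delta'}\hat\ell(\rho_{k,t})\,dt\le N\delta'\,\hat\ell(\rho_k).$$
By (2), the average of $\rho_k$ over funded units is at most $\Lambda_0/\kappa$. A second use of Jensen's inequality gives
$$V_{\rm unit}\ge KN\delta'\big(1-q-\hat\ell(\Lambda_0/\kappa)\big).$$
Under the stated condition, this is at least $I\delta'\ge V_{\rm ind}$.

**Necessity.** Let $\kappa\le(1-G_T)/2$. This is the first range of (2), so $\Lambda_0=\kappa q_c$. Give a share $1-G_T$ of the units $\rho=q_c$, and give the rest $\rho=1$. The resulting averages $T'_k$ have the required mean and Gini index, and at least $2K$ units have $\rho=q_c$. By continuity, every effect in $[0,\delta']$ is attained by some welfare. Choose $M$ and $N$ to clear all denominators.

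Write $q_c=\theta u_1+(1-\theta)u_2$, where $u_1<u_2$ are consecutive nodes of $\hat\ell$ and $\theta\in[0,1]$. In each funded unit, give the top $u_1$ share effect $0$, the next $u_2-u_1$ share effect $\theta\delta'$, and the rest effect $\delta'$. Under the worst choice of the administrators,
$$V_{\rm unit}=KN\delta'\big(1-q-\theta\ell(u_1)-(1-\theta)\ell(u_2)\big)=KN\delta'\big(1-q-\hat\ell(q_c)\big).$$

In unfunded units, use only the effects $0$ and $\delta'$. These units contain $n\ge KN(1-q_c)$ individuals with effect $\delta'$. Treating the funded units in full would yield $KN(1-q_c)\delta'$, so $n\delta'\ge V_{\rm unit}$.

Suppose that $p/B<\hat\ell(q_c)/(1-q)$, so that $I\delta'>V_{\rm unit}$. If $I\le n$, then $V_{\rm ind}=I\delta'>V_{\rm unit}$. If $I>n$, then ILA can treat these $n$ individuals and one member of a funded unit with a positive effect, who exists because $q_c<1$. So $V_{\rm ind}>n\delta'\ge V_{\rm unit}$. In both cases dominance fails. ∎
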